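\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algpseudocode,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assump}{\textbf{Assumption}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\dn}{dn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\uN}{\underline{N}}

\begin{document}
\title{Optimal Acceleration of the $T$-Step Critic With Finitely Many Momentum Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The critic of the heavy-ball advantage actor-critic (HB-A2C) algorithm bootstraps over frames of $T$ steps and keeps one momentum buffer. We ask how frame length and the number of buffers trade against each other. We determine, up to an absolute constant, the best worst-case convergence time of the mean critic recursion over all constant-coefficient methods with $M$ buffers. The answer is an elliptic-integral formula that holds for every $M$, frame length $T$, discount factor $\gamma$ and feature condition number $\kappa$. For ill-conditioned features we also find the exact constant. With $q=\gamma^T$, heavy-ball momentum speeds up temporal-difference learning by the factor $(1+q)/(2q)$, whereas the best $M$-buffer method speeds it up by $[(1+\sqrt{1-q^2})/q]^{2M}$. Consequently, convergence time $\cO(\sqrt\kappa)$ is attainable by heavy ball if and only if $\gamma^T=\cO(\kappa^{-1/2})$, and with $M$ buffers if and only if $\gamma^T=\cO(\kappa^{-1/(4M)})$. The optimal order is attained by an explicit positive combination of heavy-ball buffers, for which we also prove a finite-time bound under mini-batch Markovian sampling. The lower bound follows from a Schwarz-type inequality for rational functions of prescribed degree.
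\end{abstract}

\begin{IEEEkeywords}
Acceleration, heavy-ball momentum, lower bounds, multi-step temporal-difference learning.
\end{IEEEkeywords}

\section{Introduction}
Actor-critic algorithms improve a policy with the help of a learned value function. With linear features, this critic is usually trained by temporal-difference (TD) learning \cite{BRS}, which is slow when the feature covariance has a large condition number $\kappa$. For a symmetric linear system, one heavy-ball (HB) buffer reduces the convergence time from $\kappa$ to $\sqrt\kappa$, and further past iterates bring no improvement \cite{Sarlette}. The TD system is not symmetric, so neither statement need carry over.

The HB-A2C algorithm of Dong \emph{et al.} \cite{HBA2C} combines an HB buffer with $T$-step bootstrapping. The two devices interact, because the nonsymmetric part of the $T$-step TD matrix carries the factor $\gamma^T$. The analysis in \cite{HBA2C} does not capture this interaction: each constant that depends on the momentum factor is smallest when momentum is switched off. We therefore ask: \emph{how much acceleration do $M$ momentum buffers provide at frame length $T$, and how much frame length can a buffer replace?}

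Earlier work falls into two groups. In reinforcement learning, momentum has been used to reduce variance in actor-critic methods \cite{Kumar,DWC}. The accelerated TD method of \cite{LLP} has optimal oracle complexity for well-conditioned features, but its bound grows linearly in $\kappa$. Value iteration can be accelerated for reversible chains \cite{GG} and when the spectrum lies in particular regions \cite{AGQS}. Sufficient conditions for HB to improve $Q$-value iteration are given in \cite{Lee}.

The second group studies iterative methods through the shape of the spectrum. HB is optimal for ellipses \cite{Manteuffel,Azizian}. With unlimited memory, the optimal rate on a region is given by its exterior conformal map \cite{ENV}, while stationary methods with finite memory correspond to rational maps \cite{Gutknecht,YV}. The closest construction is that of Yarotsky \cite{Corner}, who accelerates stochastic gradient descent on symmetric problems using contours with a corner and their rational approximations. We are not aware of a result that identifies the optimal rate on the spectral region of TD for a prescribed number of buffers.

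\textbf{Contributions.} We solve this finite-memory problem for the critic of a fixed policy.
\begin{itemize}
\item We determine the optimal convergence time of the HB-A2C critic within a factor of two, and exactly as $\kappa\to\infty$ (Theorem~\ref{thm:hb}).
\item We determine the optimal convergence time over all constant-coefficient critics with $M$ buffers. The bounds match within an absolute constant, uniformly in $(M,T,\gamma,\kappa)$, and exactly as $\kappa\to\infty$ (Theorem~\ref{thm:main}). The main new tool is a pointwise majorant for the phase of a rational function that omits a sector (Lemma~\ref{lem:major}).
\item We prove a finite-time bound for the order-optimal critic on a Markovian trajectory (Theorem~\ref{thm:markov}). We also derive sharp thresholds for the frame length and the memory (Corollary~\ref{cor}).
\end{itemize}

\textbf{Notation:} The conjugate transpose of $w$ is $w^\dag$, and $\HH$ is the open right half-plane. Arguments take values in $(-\pi,\pi]$. The numerical range of a matrix $A$ is $\{u^\dag Au:\|u\|=1\}$, with $u$ complex. Convolution on $\mathbb R$ is denoted by $*$, and $\cK(t)=\pi^{-1}\sech t$.

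\section{Preliminaries}
\subsection{Problem description}
Fix a policy whose state process $(s_t)$ is an ergodic Markov chain with stationary distribution $\mu$ and bounded rewards $r_t$. The value function is approximated by $\phi(s)^\dag w$ with $w\in\mathbb R^{d_w}$. A frame $O$ consists of $T$ consecutive transitions. As in \cite{HBA2C}, it yields the semi-gradient
\begin{equation}
g(w;O)=\phi(s_0)\Big[\big(\phi(s_0)-\gamma^T\phi(s_T)\big)^\dag w-\sum_{t=0}^{T-1}\gamma^tr_t\Big].
\end{equation}
For $s_0\sim\mu$ its mean is $\bar g(w)=A(w-w^*)$, where $A=\E[\phi(s_0)(\phi(s_0)-\gamma^T\phi(s_T))^\dag]$ and $w^*$ is the TD fixed point.

\begin{assump}\label{as:cov}
The matrix $\Sigma=\E_\mu[\phi\phi^\dag]$ satisfies $\lambda I\preceq\Sigma\preceq\Lambda I$ for known $0<\lambda\le\Lambda$.
\end{assump}

An \emph{instance} is a chain, with rewards and features, that satisfies Assumption~\ref{as:cov}. For $\gamma\in(0,1)$ we use the constants
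\begin{gather}
q=\gamma^T,\qquad \theta=\arcsin q,\qquad \delta=\frac\pi2-\theta,\qquad \nu=\frac{2\delta}{\pi},\qquad \Gamma=\frac{1+\sqrt{1-q^2}}{1-\sqrt{1-q^2}},\\
\kappa=\Lambda/\lambda,\qquad \sigma=(1-q)\lambda,\qquad \bar\sigma=(1+q)\Lambda,\qquad \chi=\bar\sigma/\sigma .
\end{gather}

\subsection{Critics with finite memory}
A \emph{critic with $M$ buffers} stores a stack $X_k$ of $M+1$ vectors in $\mathbb R^{d_w}$ and runs
\begin{equation}\label{eq:class}
w_k=(\mathsf c^\dag\otimes I)X_k,\qquad X_{k+1}=(\mathsf D\otimes I)X_k+\mathsf b\otimes g_k,
\end{equation}
where $g_k$ is a semi-gradient at $w_k$. The vectors $\mathsf b,\mathsf c\in\mathbb R^{M+1}$ and the real matrix $\mathsf D$ may depend on $(q,\lambda,\Lambda)$. We require that $1$ be an eigenvalue of $\mathsf D$, since otherwise no $w^*\neq0$ is a rest point. This class contains the stationary memory-$M$ algorithms of \cite{YV}. Already for $M=1$ it contains Nesterov momentum, operator extrapolation and the HB-A2C critic
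\begin{equation}\label{eq:hb}
n_k=(1-\eta)n_{k-1}+\eta g_k,\qquad w_{k+1}=w_k-\beta n_k,\qquad \beta>0,\ \eta\in(0,1].
\end{equation}
We omit the projection used in \cite{HBA2C}, which is inactive near an interior fixed point.

With $g_k=\bar g(w_k)$, the iteration matrix of \eqref{eq:class} is $\mathsf D\otimes I+\mathsf b\mathsf c^\dag\otimes A$. The \emph{rate} $\rho$ of a critic is the supremum of the spectral radius of this matrix over all instances. Its \emph{convergence time} is
\begin{equation}
N=(1+\rho)/(1-\rho),
\end{equation}
with $N=\infty$ if $\rho\ge1$. Thus $\rho^k\le e^{-2k/N}$. Let $N_M$ be the infimum of $N$ over \eqref{eq:class}, and $N_{\rm HB}$ its infimum over \eqref{eq:hb}. By rescaling, these depend on $(\lambda,\Lambda)$ only through $\kappa$.

Since $\mathsf b\mathsf c^\dag$ has rank at most one,
\begin{equation}
\det(zI-\mathsf D-a\,\mathsf b\mathsf c^\dag)=P(z)-aQ(z),
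\end{equation}
where $P,Q$ are real, $\deg P=M+1$, $\deg Q\le M$ and $P(1)=0$. We call $\Psi=P/Q$ the \emph{symbol} of the critic. The eigenvalues of the iteration matrix are the roots of $P-aQ$ as $a$ runs over the eigenvalues of $A$.

\begin{remark}
The quantity $N_M$ counts critic recursions rather than samples, and the worst case includes slowly mixing chains. Time-varying coefficients, matrix preconditioners and a moving actor are outside the scope of our results.
\end{remark}

\section{Multi-Buffer Heavy-Ball Critic}
\subsection{Algorithm development}
We run $M\ge1$ copies of the buffer in \eqref{eq:hb} on different timescales and add a plain TD step. This architecture is a form of aggregated momentum \cite{AggMo}. Its symbol is
\begin{equation}\label{eq:H}
\Psi(z)=\frac{1-z}{H(z)},\qquad H(z)=\beta_0+\sum_{j=1}^M\frac{\beta_j\eta_jz}{z-1+\eta_j}.
\end{equation}
It remains to choose the coefficients.

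\textbf{Target convergence time.} For $m\in(0,1)$ let $\mathcal I(\varphi,m)=\int_0^\varphi(1-m\sin^2u)^{-1/2}du$, and put $\sK=\mathcal I(\pi/2,m)$ and $\sK'=\mathcal I(\pi/2,1-m)$. The map $m\mapsto\pi\sK/\sK'$ increases from $0$ to $\infty$. We can therefore define the \emph{gain per buffer} $G$ on $(0,\infty)$ by
\begin{equation}\label{eq:G}
d=\pi\sK/\sK',\qquad G(d)=\pi\,\mathcal I(\delta,m)/\sK'.
\end{equation}
Lemma~\ref{lem:G} in Appendix~\ref{app:support} shows that $G$ increases to $\log\Gamma$ and that $G(d)/d$ decreases from $\nu$. Define $\uN_M>1$ as the unique solution of
\begin{equation}\label{eq:law}
\log\uN_M+M\,G\Big(\frac{\log\uN_M}{M}\Big)=\log\chi .
\end{equation}

\textbf{Choice of the coefficients.} Given design parameters $R\ge1$, $N>9R^2/\nu^2$ and $C>0$, set
\begin{equation}\label{eq:design1}
\rho=\frac{N-1}{N+1},\quad r_0=\frac3{\nu N},\quad r_1=\frac\nu3,\quad d=\frac1M\log\frac{\nu^2N}{9R^2},\quad u_j=Rr_0e^{(j-1)d},\quad v_j=u_je^{G(d)} .
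\end{equation}
Then $Rr_0=u_1<v_1<\dots<u_M<v_M<r_1/R$. Define
\begin{equation}\label{eq:design2}
p=\frac{z-\rho}{z+\rho},\qquad \tau=\frac{p+r_0}{1+p/r_1},\qquad L(\tau)=\prod_{j=1}^M\frac{1+\tau/u_j}{1+\tau/v_j},\qquad H(z)=\frac{1+\rho}{C\,L(\tau)} .
\end{equation}
The map $z\mapsto p$ sends $\{|z|>\rho\}\cup\{\infty\}$ onto $\HH$, with $1\mapsto1/N$ and $\infty\mapsto1$. The function $L$ is a cascade of geometrically spaced phase-lead sections, as used in \cite{Oustaloup}. The formula for $G$ makes the sections as wide as a total phase lead of $\delta$ allows.

\begin{algorithm}[htb]
\caption{$M$-Buffer HB Critic}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialization:} set $R=1$, $N=10^4\uN_M$ and $C=\sigma N/32$. Obtain $\beta_j,\eta_j$ by expanding \eqref{eq:design2} as in \eqref{eq:H}. Choose $w_0$ and a batch size $B$, and set $n^j_{-1}=0$.
\For{$k=0,1,\ldots,K-1$}
\State Let $g_k$ be the average of $g(w_k;O)$ over the next $B$ frames of the trajectory
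\State $n^j_k=(1-\eta_j)n^j_{k-1}+\eta_jg_k$ for $j=1,\dots,M$
\State $w_{k+1}=w_k-\beta_0g_k-\sum_{j=1}^M\beta_jn^j_k$
\EndFor
\State \textbf{Output:} $\bar w_K=\sum_{k<K}\rho^{-k}w_k\big/\sum_{k<K}\rho^{-k}$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}
We first identify the spectral region of the $T$-step critic. Let
\begin{equation}
\Omega=\bigcup_{c\in[\lambda,\Lambda]}\{a\in\mathbb C:|a-c|\le qc\}.
\end{equation}
This set is the convex hull of the two discs with $c=\lambda$ and $c=\Lambda$. It lies in the sector $|\arg a|\le\theta$ and in the disc with diameter $[\sigma,\bar\sigma]$.

\begin{lemma}\label{lem:region}
(a) For every instance, the numerical range of $A$ lies in $\Omega$, and $\|A\|\le\bar\sigma$.
(b) The rate of a critic equals $\max\{|z|:P(z)=aQ(z)\text{ for some }a\in\Omega\}$.
(c) The set $\Omega$ contains $\sigma$, $\bar\sigma$ and every point $(\sigma+\bar\sigma\xi)/(1+\xi)$ with $|\arg\xi|\le\theta$.
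\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:region}.\end{IEEEproof}

By Lemma~\ref{lem:region}, a fast critic gives a rational function that omits a sector. The next two lemmas limit the phase of such a function in terms of its degree. For $b\in[-1,1]$ write
\begin{equation}
f(b)=\arctan\Big(\frac{1-b^2}{1+b^2}\tan\delta\Big)\in[0,\delta],
\end{equation}
which is a decreasing function of $|b|$.

\begin{lemma}\label{lem:major}
Let $F$ be a real rational function of degree at most $M+1$ that maps $\HH$ into $\{\xi\in\mathbb C\setminus\{0\}:|\arg\xi|\le\pi-\theta\}$. Then there are $t_1,\dots,t_M\in\mathbb R$ such that, for all but finitely many real $t$,
\begin{equation}\label{eq:major}
\arg F(ie^t)\le\frac\pi2+f\Big(\prod_{j=1}^M\tanh\frac{t-t_j}2\Big).
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:major}.\end{IEEEproof}

\begin{lemma}\label{lem:spacing}
For all $t_1,\dots,t_M\in\mathbb R$ and every interval $I$ of length $\ell>0$,
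\begin{equation}
\int_If\Big(\prod_{j=1}^M\tanh\frac{t-t_j}2\Big)dt\le\frac\pi2\,M\,G(\ell/M).
\end{equation}
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:spacing}.\end{IEEEproof}

For the upper bound, we locate the symbol of the proposed critic relative to $\Omega$.

\begin{lemma}\label{lem:design}
The function $H$ in \eqref{eq:design2} has the form \eqref{eq:H} with $\beta_0,\dots,\beta_M>0$ and $1-\eta_j\in(0,\rho)$. For $|z|>\rho$, the symbol satisfies
\begin{subequations}
\begin{align}
\dist(\Psi,\Omega)&\ge\tfrac12C\re p &&\text{if } r_0\le|p|\le r_1,\label{eq:mid}\\
\re\Psi&\le c_*C/N &&\text{if } |p|\le r_0,\label{eq:low}\\
\re(1/\Psi)&\le c_*e^{-MG(d)}/C &&\text{if } |p|\ge r_1.\label{eq:high}
\end{align}
\end{subequations}
Here $c_*=c_*(\nu,N,R)\le16$, and $c_*\to1$ when $N,R\to\infty$ with $\nu$ fixed.
\end{lemma}
\begin{IEEEproof}See Appendix~\ref{app:design}.\end{IEEEproof}

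We begin with the two baselines, plain TD and the HB-A2C critic.

\begin{theorem}\label{thm:hb}
Optimally tuned TD has convergence time $N_0=\chi$. With $\chi_1=q\kappa/(1-q)$,
\begin{equation}\label{eq:hbbound}
\chi_1+\sqrt{\chi_1^2+\chi}\ \le\ N_{\rm HB}\ \le\ \chi_1+\tfrac12+\sqrt{\chi_1^2+2\chi}.
\end{equation}
In particular, $N_0/N_{\rm HB}\to(1+q)/(2q)$ as $\kappa\to\infty$ with $q$ fixed. This limit is attained by parameters with $\eta\to2q/(1+q)$ and $\beta\Lambda\to1/q$.
\end{theorem}
\begin{IEEEproof}
We apply the classical ellipse criterion \cite{Manteuffel} to $\Omega$. See Appendix~\ref{app:hb}.
\end{IEEEproof}

Our main result covers every critic of the form \eqref{eq:class}.

\begin{theorem}\label{thm:main}
For all $M\ge1$, $T\ge1$, $\gamma\in(0,1)$ and $\kappa\ge1$,
\begin{equation}\label{eq:main}
\max\{\chi\Gamma^{-M},\chi^{1/(1+\nu)}\}\ \le\ \uN_M\ \le\ N_M\ \le\ 10^4\,\uN_M ,
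\end{equation}
and the coefficients of Algorithm~\ref{alg} achieve the upper bound. Moreover, for fixed $M$ and $q$,
\begin{equation}\label{eq:limit}
\lim_{\kappa\to\infty}\frac{N_0}{N_M}=\Gamma^M=\Big(\frac{1+\sqrt{1-\gamma^{2T}}}{\gamma^T}\Big)^{2M}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
The first inequality follows from \eqref{eq:law} and $G(d)\le\min\{\log\Gamma,\nu d\}$.

\textbf{Step 1: Lower bound.} Consider a critic whose rate is at most $\rho\in(0,1)$, and put $N=(1+\rho)/(1-\rho)$. Then $Q(1)\ne0$, since otherwise $z=1$ would be a root of $P-aQ$. Hence $\Psi(1)=0$, and also $\Psi(\infty)=\infty$. By Lemma~\ref{lem:region}(b), $\Psi$ omits $\Omega$ on $|z|>\rho$. By Lemma~\ref{lem:region}(c), the function
\[
F(p)=\frac{\sigma-\Psi(z)}{\bar\sigma-\Psi(z)},\qquad z=\rho\,\frac{1+p}{1-p},
\]
satisfies the hypotheses of Lemma~\ref{lem:major}. It has $F(1/N)=1/\chi$ and $F(1)=1$.

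The function $\arg F$ is bounded and harmonic in $\HH$, and it is odd under conjugation. Differentiating its Poisson integral and using the Cauchy--Riemann equations gives, for $u>0$,
\[
\frac{F'(u)}{F(u)}=\frac2\pi\int_0^\infty\frac{2u\omega}{(u^2+\omega^2)^2}\arg F(i\omega)\,d\omega .
\]
Integrate over $u\in[1/N,1]$ in logarithmic variables. With $\ell=\log N$, we get
\[
\log\chi=\int_{\mathbb R}\frac{\sech^2y}{2}\Big[\frac2\pi\int_{y-\ell}^{y}\arg F(ie^t)\,dt\Big]dy .
\]
The outer weight has total mass one. By Lemmas~\ref{lem:major} and~\ref{lem:spacing}, the bracket is at most $\ell+MG(\ell/M)$. This expression increases with $\ell$, so \eqref{eq:law} gives $N\ge\uN_M$.

\textbf{Step 2: Uniform upper bound.} Take the parameters of Algorithm~\ref{alg}. We have $\chi\ge(1+q)/(1-q)=\cot^2(\pi\nu/4)\ge\nu^{-2}$. Hence $\nu^2\uN_M\ge\nu^{2\nu/(1+\nu)}\ge e^{-2/e}$, and the design condition $N>9/\nu^2$ holds.

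Let $\ell=\log N$, so that $Md=\ell-2\log(3/\nu)$. Since $G(d)/d$ is nonincreasing and at most $\nu$,
\[
MG(d)\ge\frac{Md}{\ell}MG(\ell/M)\ge MG(\ell/M)-2\nu\log\frac3\nu\ge MG\Big(\frac{\log\uN_M}M\Big)-\log9 .
\]
Thus $Ne^{MG(d)}\ge10^4\chi/9\ge1024\chi$. Now \eqref{eq:low} gives $\re\Psi\le\sigma/2$. Likewise, \eqref{eq:high} gives $\re(1/\Psi)\le1/(2\bar\sigma)$, that is, $|\Psi-\bar\sigma|\ge\bar\sigma$. Every $a\in\Omega$ has $\re a\ge\sigma$ and $|a-\bar\sigma|\le\bar\sigma-\sigma$. Together with \eqref{eq:mid}, this yields
\begin{equation}\label{eq:dist}
\dist(\Psi(z),\Omega)\ge\sigma\min\Big\{\frac12,\frac{N\re p}{64}\Big\}>0,\qquad|z|>\rho .
\end{equation}
For this critic, $P-aQ=(a-\Psi)H\prod_j(z-1+\eta_j)$, and $H$ has no zeros in $|z|>\rho$. So the rate is at most $\rho$.

\textbf{Step 3: Exact constant.} Fix $M$, $q$ and $\varepsilon>0$. Choose $N=(1+\varepsilon)^2\chi\Gamma^{-M}$, $R=N^{1/4}$ and $C=\sigma N/(1+\varepsilon)$. As $\kappa\to\infty$, we have $d\to\infty$, $e^{MG(d)}\to\Gamma^M$ and $c_*\to1$. For large $\kappa$, \eqref{eq:low} therefore gives $\re\Psi<\sigma$, and \eqref{eq:high} gives $\re(1/\Psi)<1/\bar\sigma$. Every $a\in\Omega$ has $\re a\ge\sigma$ and $\re(1/a)\ge1/\bar\sigma$. With \eqref{eq:mid}, it follows that $\Psi$ omits $\Omega$ on $|z|>\rho$, so $N_M\le N$. Since $N_M\ge\chi\Gamma^{-M}$, we obtain \eqref{eq:limit}.
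\end{IEEEproof}

For example, take $\gamma=0.99$ and $T=20$. As $\kappa\to\infty$, HB gains a factor of about $1.11$ over TD. One optimally used buffer gains $3.71$, and three buffers gain $51$. The number $\Gamma$ is the textbook gain of a single lead compensator whose phase lead peaks at $\delta$. Theorem~\ref{thm:main} shows that no coupling of the buffers, even with negative weights or complex poles, does better than multiplying these gains.

The margin \eqref{eq:dist} also controls sampling noise. For this we add the usual boundedness and mixing conditions.

\begin{assump}\label{as:mix}
We have $\|\phi(s)\|\le1$ and $|r_t|\le R_r$. There are $c_0>0$ and $\rho_0\in(0,1)$ such that, for all $s_0$ and $t\ge0$, the law of $s_t$ given $s_0$ is within $c_0\rho_0^t$ of $\mu$ in total variation ($L^1$) norm.
\end{assump}

\begin{theorem}\label{thm:markov}
Let Assumptions~\ref{as:cov} and~\ref{as:mix} hold. Put $c_1=1+c_0/(1-\rho_0^T)$ and $R_*=2\|w^*\|+R_r(1-q)/(1-\gamma)$. If $B\ge2^{21}c_1/\sigma^2$, then for every initial state and every $K\ge1$, Algorithm~\ref{alg} satisfies
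\begin{equation}
\E\|\bar w_K-w^*\|^2\le\frac{2^{17}\chi^2\|w_0-w^*\|^2}{e^{2K/N}-1}+\frac{2^{19}c_1R_*^2}{\sigma^2B},\qquad N=10^4\uN_M .
\end{equation}
\end{theorem}
\begin{IEEEproof}See Appendix~\ref{app:markov}.\end{IEEEproof}

Neither the batch size nor the noise term depends on $M$, and no projection is needed. We have not optimized the numerical constants. We can now answer the question posed in the introduction.

\begin{corollary}\label{cor}
Fix $\gamma$ and let $\kappa\to\infty$.
\begin{enumerate}
\item[(a)] Fix $M$ and let $T$ depend on $\kappa$. Then $N_{\rm HB}=\cO(\sqrt\kappa)$ if and only if $T\ge\frac{\log\kappa}{2\log(1/\gamma)}-\cO(1)$. Also, $N_M=\cO(\sqrt\kappa)$ if and only if $T\ge\frac{\log\kappa}{4M\log(1/\gamma)}-\cO(1)$.
\item[(b)] Fix $T$. If $M=o(\log\kappa)$, then $N_M=\kappa^{1-o(1)}$. If $M/\log\kappa\to c\in(0,\infty)$, then $N_M=\kappa^{cd+o(1)}$, where $d+G(d)=1/c$.
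\item[(c)] Fix $T$ and let $M=\lceil c\log\kappa\log\log\kappa\rceil$ with $c>0$. Then $N_M=\cO(\kappa^{1/(1+\nu)})$ holds if $c>1/(\pi^2(1+\nu))$ and fails if $c<1/(\pi^2(1+\nu))$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Throughout, $\chi=\Theta(\kappa)$. We use the standard nome asymptotics: in \eqref{eq:G}, $1-m\sim16e^{-d}$ as $d\to\infty$, and $m\sim16e^{-\pi^2/d}$ as $d\to0$.

(a) The HB statement follows from \eqref{eq:hbbound}. Since $\Gamma\le4/q^2$, we have $N_M\ge\chi(q/2)^{2M}$, so $q=\cO(\kappa^{-1/(4M)})$ is necessary. Conversely, suppose this holds and put $d=\log\chi/(2M)$. Using $\sK'\ge\pi/2$,
\[
d-G(d)\le2\theta/\sqrt{1-m}=\cO(qe^{d/2})=\cO(1).
\]
By \eqref{eq:main}, $\log\uN_M\ge Md$. Hence \eqref{eq:law} gives $\log\uN_M\le2Md-MG(d)=\frac12\log\chi+\cO(1)$.

(b) The first claim follows from $\chi\Gamma^{-M}\le\uN_M\le\chi$. The second follows on dividing \eqref{eq:law} by $M$.

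(c) Put $\ell=\log\uN_M$ and $d=\ell/M$. Then $d\to0$, so $\ell\sim\log\kappa/(1+\nu)$. Expanding the elliptic integrals gives $\nu-G(d)/d\sim m\sin(2\delta)/(4\pi)$. By \eqref{eq:law},
\[
(1+\nu)\ell-\log\chi=\ell\,\big(\nu-G(d)/d\big)=\Theta\big(\ell e^{-\pi^2M/\ell}\big)=(\log\kappa)^{1-c\pi^2(1+\nu)+o(1)} .
\]
This tends to $0$ or to $\infty$ according to the sign of the exponent.
\end{IEEEproof}

Thus $M$ buffers reach convergence time $\cO(\sqrt\kappa)$ with frames that are asymptotically $4M$ times shorter than those HB requires. At fixed $T$, including $T=1$, logarithmic memory is necessary and sufficient within \eqref{eq:class} to lower the exponent one of $\kappa$ that appears in \cite{LLP}. The limiting exponent $1/(1+\nu)=\pi/(2\pi-2\theta)$ is the one that conformal mapping assigns to a corner \cite{ENV,Corner}. Theorem~\ref{thm:main} supplies the whole trade-off between that limit and plain TD.

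\appendices
\section{Proof of Lemma \ref{lem:region}}\label{app:region}
(a) For a complex unit vector $u$, put $V(s)=\phi(s)^\dag u$ and $c=u^\dag\Sigma u\in[\lambda,\Lambda]$. Then $u^\dag Au=c-q\,\E[\overline{V(s_0)}V(s_T)]$. By stationarity and the Cauchy--Schwarz inequality, the expectation has modulus at most $c$. The same argument with two unit vectors gives $\|A\|\le(1+q)\Lambda$.

(b) By (a), all eigenvalues of $A$ lie in $\Omega$. Conversely, take the circle $\mathbb R/2\pi\mathbb Z$ as state space. With probability $\rho_0<1$ the chain rotates by an angle $\alpha$, and otherwise it jumps to a uniform point. Let $\phi(s)=\sqrt{2c}\,(\cos s,\sin s)^\dag$ with $c\in[\lambda,\Lambda]$. Then $\Sigma=cI$, and $A$ has the eigenvalues $c(1-q\rho_0^Te^{\pm iT\alpha})$. These points are dense in $\Omega$, and the roots of the monic polynomial $P-aQ$ depend continuously on $a$. This proves (b). Under the normalization $\Lambda=1/2$, these instances also satisfy Assumption~\ref{as:mix} with $c_0=2$.

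(c) The sector is the union of the discs with diameters $[t(1-q),t(1+q)]$, $t>0$. The real M\"obius map $a(\xi)=(\sigma+\bar\sigma\xi)/(1+\xi)$ sends each of them to a disc with diameter $[a_1,a_2]\subset[\sigma,\bar\sigma]$. Since $a(\xi)/\xi$ decreases on $(0,\infty)$, we have $a_2/a_1\le(1+q)/(1-q)$. Therefore $[a_1,a_2]\subset[c(1-q),c(1+q)]$ for $c=\min\{a_1/(1-q),\Lambda\}\in[\lambda,\Lambda]$.

\section{Proof of Lemma \ref{lem:major}}\label{app:major}
\textbf{Step 1: A real polynomial.} Write $F=U/V$ with real polynomials of degree at most $M+1$. For real $\omega$ define
\[
W(\omega)=\im\big[e^{i\theta}U(i\omega)V(-i\omega)\big].
\]
This is a real polynomial of degree at most $2M+2$. Away from the zeros of $U(i\omega)V(i\omega)$, the phase $\Phi=\arg F(i\omega)$ satisfies $|\Phi|\le\pi-\theta$, and
\begin{equation}\label{eq:W}
W(\omega)=|UV|\sin(\Phi+\theta),\qquad W(-\omega)=-|UV|\sin(\Phi-\theta).
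\end{equation}
Since $0<2\theta<\pi$, the two sines cannot vanish together, so $W\not\equiv0$. If $W(\omega)<0$, then $\Phi<-\theta$, and hence $W(-\omega)\ge0$. By continuity,
\begin{equation}\label{eq:sign}
W(\omega)\text{ and }W(-\omega)\text{ are never both negative.}
\end{equation}
In particular $W(0)\ge0$.

Inequality \eqref{eq:major} is trivial where $\Phi\le\pi/2$, and $\Phi=\pi-\theta$ only at zeros of $W$. It remains to treat the set $\mathcal T$ of $\omega>0$ with $\pi/2<\Phi<\pi-\theta$, which we may assume is nonempty. On $\mathcal T$ we have $W(\omega)>0>W(-\omega)$, and \eqref{eq:W} gives
\[
\Big|\frac{W(\omega)}{W(-\omega)}\Big|=\frac{1-\tan(\Phi-\pi/2)\tan\theta}{1+\tan(\Phi-\pi/2)\tan\theta}.
\]
Since $\tan\theta\tan\delta=1$, it suffices to find at most $M$ numbers $\xi_j=e^{t_j}>0$ such that
\begin{equation}\label{eq:goal}
\Big|\frac{W(\omega)}{W(-\omega)}\Big|\ge\prod_j\Big(\frac{\omega-\xi_j}{\omega+\xi_j}\Big)^2\qquad\text{for all }\omega\in\mathcal T .
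\end{equation}
Adding further numbers $\xi_j$ only decreases the right-hand side.

\textbf{Step 2: Pairing the zeros.} Zeros are counted with multiplicity. To each conjugate pair $u,\bar u$ of nonreal zeros of $W$, assign $\xi=|u|$. Next list the positive zeros in increasing order. Prepend a dummy entry $0$ if $W<0$ just to the right of $0$, and append a dummy entry $\infty$ if $W<0$ near $+\infty$. The list has even length. Split it into consecutive pairs $l\le r$. Then $W<0$ on each nonempty interval $(l,r)$. Assign $\xi=l$ to the pair, unless $r=\infty$, in which case assign $\xi=\infty$.

For $\omega\in\mathcal T$ we have $W(-\omega)<0\le W(0)$, so $W$ has a zero in $(-\infty,0]$. Thus at most $2M+1$ zeros are positive or nonreal. At most $M$ of the assigned numbers therefore lie in $(0,\infty)$. These are the $\xi_j$, and they do not depend on $\omega$.

\textbf{Step 3: Comparison.} Fix $\omega\in\mathcal T$ and put $b(u)=|\omega-u|/|\omega+u|$, so that $b(0)=b(\infty)=1$. On $[0,\infty]$, the function $b$ is at most one, decreases up to $\omega$ and increases afterwards. The left-hand side of \eqref{eq:goal} is the product of $b(u)$ over the zeros of $W$. A nonreal pair contributes at least $b(|u|)^2$, by the triangle inequality. A zero $-y\le0$ contributes $1/b(y)\ge1$.

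Since $W(\omega)>0$, each pair $[l,r]$ lies strictly on one side of $\omega$. For a pair on the right,
\[
b(l)b(r)\ge b(\xi)^2\cdot b(l)/b(r).
\]
The last ratio is one if $l=r$. Suppose there are pairs on the right with $l<r$, and list them in increasing order as $[l_1,r_1],[l_2,r_2],\dots$ Since $b(l_{i+1})\ge b(r_i)$, the product of their ratios telescopes to at least $b(l_1)$. By \eqref{eq:sign} and continuity, $W(-l_1)\ge0$, whereas $W(-\omega)<0$. So $W$ has a zero $-y$ with $y\in(\omega,l_1]$. Its contribution $1/b(y)\ge1/b(l_1)$ cancels the loss.

For pairs on the left, use $b(l)b(r)\ge b(\xi)^2\,b(r)/b(l)$. The ratios multiply to at least $b(r')$, where $r'$ is the right endpoint of the nearest such pair with $l<r$. As before, $W$ has a zero $-y'$ with $y'\in[r',\omega)$, whose contribution cancels this loss. The zeros $-y$ and $-y'$ are distinct, so \eqref{eq:goal} follows.

\section{Proof of Lemma \ref{lem:spacing}}\label{app:spacing}
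We reduce the claim to an extremal problem for periodic perfect splines. We solve that problem by the shift-comparison argument of Zhensykbaev and Pinkus from the theory of $n$-widths \cite{Pinkus}; see also \cite{Osipenko} for variation diminishing methods on classes of analytic functions.

Let $Z$ be the multiset $\bigcup_j(t_j+\ell\mathbb Z)$, and let $\cB_Z$ be the product in Lemma~\ref{lem:blaschke}. Adding factors decreases the modulus of the product and hence increases $f$. It thus suffices to bound $\int_0^\ell f(\cB_Z)$. Put
\[
\Xi(\psi)=f(\tan\psi)=\arctan(\tan\delta\cos2\psi),\qquad|\psi|\le\pi/4 .
\]
The derivative $\Xi'(\psi)=-2\tan\delta\sin2\psi/(1+\tan^2\delta\cos^22\psi)$ is odd and strictly decreasing. Consider
\[
\mathcal J(h)=\int_0^{2\ell}\Xi(\cK*h)\,dt
\]
on the $2\ell$-periodic step functions $h$ with values $\pm\pi/4$ and at most $2M$ jumps per period. By Lemma~\ref{lem:blaschke}(a), $2\int_0^\ell f(\cB_Z)$ is a value of $\mathcal J$. We show that $\mathcal J\le\pi MG(\ell/M)$.

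The class is compact in $L^1$, so $\mathcal J$ has a maximizer $h$. Constant functions give $\mathcal J=0$ and all others give $\mathcal J>0$. Hence $h$ has jumps $y_1<\dots<y_{2n}$ in a period, with $1\le n\le M$. Put $\psi=\cK*h$ and $Y=\cK*\Xi'(\psi)$. Differentiating $\mathcal J$ with respect to $y_j$ gives $Y(y_j)=0$.

Let $S$ count sign changes per period. By Lemma~\ref{lem:cvd}(a), $\psi\not\equiv0$ and $S(\Xi'(\psi))=S(\psi)\le2n$. Suppose that $hY$ took opposite signs at two points. Together with the $y_j$, they would form $2n+2$ points at which $Y$ weakly alternates, contrary to Lemma~\ref{lem:cvd}(b). So $hY$ has one sign.

Let $\Delta$ be the smallest gap between consecutive jumps, and put $h_1=h+h(\cdot+\Delta)$. The function $h_1$ has the sign of $h$ wherever it is nonzero, and it vanishes on the smallest gap. Thus $S(h_1)\le2n-2$. Suppose that $h_1$ is not zero almost everywhere. Since $\Xi'$ is odd and strictly decreasing, the function
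\[
u=\Xi'(\psi)+\Xi'(\psi(\cdot+\Delta))
\]
has the same sign as $-\cK*h_1$ at every point. Hence $u\not\equiv0$ and $S(u)\le2n-2$. On the other hand, $(\cK*u)(y_j)=Y(y_j+\Delta)$ with $y_j+\Delta\in(y_j,y_{j+1}]$. These $2n$ values weakly alternate, because $hY$ has one sign. This contradicts Lemma~\ref{lem:cvd}(b).

Therefore $h(\cdot+\Delta)=-h$, and the jumps are equally spaced with $\Delta=\ell/n$. Lemma~\ref{lem:blaschke}(a) and (b) give $\mathcal J(h)=\pi nG(\ell/n)$. This is at most $\pi MG(\ell/M)$, because $G(d)/d$ is nonincreasing.

\section{Proof of Lemma \ref{lem:design}}\label{app:design}
\textbf{Step 1: Positivity.} Since the $u_j$ and $v_j$ interlace, $1/L$ has simple poles at $\tau=-u_j$ with positive residues. The map $z\mapsto\tau$ is a real M\"obius map with positive determinant. The value $\tau=-u_j$ corresponds to $p=-(r_0+u_j)/(1+u_j/r_1)\in(-r_1,0)$, and hence to a point $z_j\in(0,\rho)$. So $H$ has simple poles at the $z_j$ with positive residues, and no others. This gives \eqref{eq:H} with $\eta_j=1-z_j$, $\beta_j>0$ and $\beta_0=H(0)$. At $z=0$ we have $p=-1$ and $\tau>0$, so $\beta_0>0$.

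\textbf{Step 2: Bounds on $L$.} With $x=1/N=r_0r_1$, the symbol is
\begin{equation}\label{eq:Psi}
\Psi=C\,\frac{x-p}{1-p}\,L(\tau).
\end{equation}
By conjugation symmetry we may assume that $\vartheta=\arg p\in[0,\pi/2)$. Then $\tau$ lies in the first quadrant too, because $r_0<r_1$. With $E=\bigcup_j[u_j,v_j]$,
\[
\log L(\tau)=\int_E\Big(\frac1t-\frac1{t+\tau}\Big)dt ,
\]
and the integrand has nonnegative real and imaginary parts. On the imaginary axis, Lemma~\ref{lem:blaschke}(c) gives $\arg L(ie^y)=\frac\pi2(\cK*1_{\log E})(y)\le\delta$. The maximum principle in the quadrant now yields the first bound below. The other two follow by enlarging $E$ to $[Rr_0,\infty)$:
\begin{equation}\label{eq:L}
0\le\arg L\le\nu\arg\tau,\qquad1\le|L|\le1+\frac{|\tau|}{Rr_0},\qquad\arg L\le\frac{|\tau|}{Rr_0}.
\end{equation}
We also note that, for $\xi$ in the first quadrant with $|\xi|\le1$,
\begin{equation}\label{eq:elem}
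0\le-\arg(1-r_1\xi)\le\frac{r_1\im\xi}{1-r_1}\le\frac\nu2\im\xi\le\nu\arg(1+\xi).
\end{equation}
Put $\alpha_0=\arg(1+r_0/\bar p)$ and $\alpha_1=\arg(1+p/r_1)$, so that $\arg\tau=\vartheta-\alpha_0-\alpha_1$.

\textbf{Step 3: The range $r_0\le|p|\le r_1$.} Write $-\Psi=Cp(1-x/p)L/(1-p)$. Apply \eqref{eq:elem} to $\xi=r_0/\bar p$ and to $\xi=p/r_1$. With \eqref{eq:L}, this gives
\[
0\le\arg(-\Psi)\le\vartheta+\nu\alpha_0+\nu\alpha_1+\nu\arg\tau=(1+\nu)\vartheta .
\]
Since $(1+\nu)\pi/2=\pi-\theta$, the angle between $\Psi$ and the sector $|\arg a|\le\theta$ is at least $\pi/2-\vartheta$. Moreover, $|p|\le1/3$ and $|x/p|\le1/3$, so $|\Psi|\ge C|p|/2$. Hence $\dist(\Psi,\Omega)\ge|\Psi|\cos\vartheta\ge\frac12C\re p$.

\textbf{Step 4: The range $|p|\le r_0$.} Put $Y=L/(1-p)$. Here $|\tau|\le2r_0$, so \eqref{eq:L} and \eqref{eq:elem} give
\[
|Y|\le\frac{1+2/R}{1-r_0}\le\frac92,\qquad0\le\arg Y\le\nu(\arg\tau+\alpha_1)=\nu\arg(p+r_0)\le\frac{\nu\pi}4 .
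\]
They also give $\arg Y\le2/R+2r_0$. Since $\re Y\ge0$, we have $\re[(x-p)Y]\le|Y|(x+r_0\arg Y)$. As $r_0=3x/\nu$, this proves \eqref{eq:low} with
\[
c_*=\frac{1+2/R}{1-r_0}\Big(1+\frac3\nu\min\Big\{\frac{\nu\pi}4,\frac2R+2r_0\Big\}\Big)\le\frac92\Big(1+\frac{3\pi}4\Big)<16 .
\]

\textbf{Step 5: The range $|p|\ge r_1$.} Put $p'=x/p$, so that $|p'|\le r_0$ and $\tau(p)=x/\tau(p')$. Substitution in \eqref{eq:Psi} gives
\[
\frac1\Psi=\frac{e^{-MG(d)}}{Cx}\cdot\frac{x-p'}{1-p'}\,\hat L(\tau(p')),
\]
where $\hat L$ is defined like $L$ with the intervals $[x/v_j,x/u_j]$. These intervals lie in $[Rr_0,\infty)$ and have the same logarithmic length and spacing as before. So $\hat L$ satisfies \eqref{eq:L}, and Step 4 proves \eqref{eq:high}.

\section{Proof of Theorem \ref{thm:hb}}\label{app:hb}
For TD, the rate is $\max_{a\in\Omega}|1-\beta a|=\max\{|1-\beta\sigma|,|1-\beta\bar\sigma|\}$. Minimizing over $\beta$ gives $N_0=\chi$.

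For \eqref{eq:hb}, put $h=\beta\eta$ and $\bar\eta=1-\eta$. The characteristic polynomial is $(z-1)(z-\bar\eta)+ahz$, and the symbol is the Joukowski map $\Psi=(1+\bar\eta-z-\bar\eta/z)/h$. Both roots have modulus at most $\rho\in(0,1)$ if and only if $\bar\eta\le\rho^2$ and $a$ lies in the filled ellipse bounded by $\Psi(\{|z|=\rho\})$. The real endpoints and the vertical semi-axis of this ellipse are
\[
e_\pm=(1\pm\rho)(1\pm\bar\eta/\rho)/h,\qquad y=(\rho-\bar\eta/\rho)/h .
\]
They satisfy $Ne_--e_+/N=2y$, or equivalently
\begin{equation}\label{eq:ell}
N=y/e_-+\sqrt{(y/e_-)^2+e_+/e_-}.
\end{equation}
An ellipse that contains $\Omega$ has $e_-\le\sigma$, $e_+\ge\bar\sigma$ and $y\ge q\Lambda$. This proves the lower bound.

Conversely, let $0<e_-<e_+$ and $0<y\le(e_+-e_-)/2$. Define $N\in(1,e_+/e_-]$ by \eqref{eq:ell}, and let $\rho=(N-1)/(N+1)$. This ellipse is realized by
\begin{equation}\label{eq:hbpar}
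h=\frac{2(1+\rho)}{Ne_-+e_+},\qquad\bar\eta=\rho\,\frac{e_+-Ne_-}{e_++Ne_-}.
\end{equation}
Choose $e_-=\sigma$, $e_+=2\Lambda-\sigma$ and $y^2=\max\{q^2\Lambda^2,q\lambda(\Lambda-\sigma)\}$. This is admissible because $\Lambda-\sigma\ge q\Lambda$. The ellipse contains the disc $|a-\Lambda|\le q\Lambda$. It also contains its osculating disc at $\sigma$, whose radius is $y^2/(\Lambda-\sigma)\ge q\lambda$. By convexity it contains $\Omega$.

Since $1/(1-q)\le1+\chi_1$, we have $(y/\sigma)^2\le\chi_1^2+\chi_1$. Also $\chi_1+e_+/e_-\le2\chi$. Substitution in \eqref{eq:ell} gives the upper bound. Finally, $\chi_1=q\chi/(1+q)$, and as $\kappa\to\infty$ we have $Ne_-/\Lambda\to2q$ and $e_+/\Lambda\to2$. The stated limits follow from \eqref{eq:hbbound} and \eqref{eq:hbpar}.

\section{Proof of Theorem \ref{thm:markov}}\label{app:markov}
Put $\Delta_k=w_k-w^*$ and $\zeta_k=g_k-A\Delta_k$.

\textbf{Step 1: Batch noise.} We use a standard mixing estimate, as in \cite{XWL}. Condition on the history $\mathcal F_k$ before batch $k$. Every frame satisfies $\|g(w_k;O)\|\le D_k:=R_*+2\|\Delta_k\|$. The centered semi-gradient $e_i$ of the $i$th frame therefore has norm at most $2D_k$. For $j>i$, the conditional mean of $e_j$ at the end of frame $i$ has norm at most $D_kc_0\rho_0^{T(j-i-1)}$. Expanding $\|\sum_ie_i\|^2$ gives
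\begin{equation}\label{eq:noise}
\E[\|\zeta_k\|^2\mid\mathcal F_k]\le\frac{4c_1D_k^2}B\le\frac{8c_1}B\big(R_*^2+4\|\Delta_k\|^2\big).
\end{equation}

\textbf{Step 2: A pathwise bound.} Fix a sample path and replace $\zeta_k$ by zero for $k\ge K$. This does not change $\Delta_0,\dots,\Delta_{K-1}$. The transforms $\hat\Delta=\sum_k\Delta_kz^{-k}$ and $\hat\zeta=\sum_k\zeta_kz^{-k}$ satisfy $((z-1)I+HA)\hat\Delta=z\Delta_0-H\hat\zeta$. Hence
\[
\hat\Delta=(\Psi I-A)^{-1}\hat\zeta+\frac z{z-1}\Psi(\Psi I-A)^{-1}\Delta_0 .
\]
This is holomorphic in $|z|>\rho$, by \eqref{eq:dist} and $\Psi(1)=0$. On the circle $|z|=\sqrt\rho$ we have $\re p\ge(1-\sqrt\rho)/(1+\sqrt\rho)\ge1/(2N)$. The norm of a resolvent is at most the reciprocal of the distance to the numerical range. On this circle, therefore,
\[
\|(\Psi I-A)^{-1}\|\le128/\sigma,\qquad\|\Psi(\Psi I-A)^{-1}\|=\|I+A(\Psi I-A)^{-1}\|\le129\chi .
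\]
The mean of $|z/(z-1)|^2$ over the circle is $\rho/(1-\rho)$. Parseval's identity gives
\[
\sum_{k<K}\rho^{-k}\|\Delta_k\|^2\le\frac{2^{15}}{\sigma^2}\sum_{k<K}\rho^{-k}\|\zeta_k\|^2+2^{16}\chi^2\frac{\rho}{1-\rho}\|\Delta_0\|^2 .
\]

\textbf{Step 3: Combination.} Take expectations, which are finite because each iterate is bounded, and insert \eqref{eq:noise}. The coefficient of $\sum_k\rho^{-k}\E\|\Delta_k\|^2$ on the right is $2^{20}c_1/(\sigma^2B)\le1/2$, so this term can be absorbed on the left. Divide by $\sum_{k<K}\rho^{-k}=\frac\rho{1-\rho}(\rho^{-K}-1)$. Jensen's inequality and $\rho^{-K}\ge e^{2K/N}$ complete the proof.

\section{Supporting Lemmas}\label{app:support}
\begin{lemma}\label{lem:G}
The function $G$ is continuous and increasing, and $G(d)\to\log\Gamma$ as $d\to\infty$. The ratio $G(d)/d$ is nonincreasing and tends to $\nu$ as $d\to0$.
\end{lemma}
\begin{IEEEproof}
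As $m$ increases, $\mathcal I(\delta,m)$ increases and $\sK'$ decreases. As $m\to1$, we have $\sK'\to\pi/2$ and $2\mathcal I(\delta,m)\to\log\frac{1+\sin\delta}{1-\sin\delta}=\log\Gamma$. The ratio $G(d)/d=\mathcal I(\delta,m)/\sK$ is the mass of $[0,\delta]$ under the probability density on $[0,\pi/2]$ proportional to $(1-m\sin^2u)^{-1/2}$. At $m=0$ this mass is $\nu$. For $m'>m$, the ratio of the density at $m'$ to the density at $m$ increases with $u$, so the mass is nonincreasing in $m$.
\end{IEEEproof}

\begin{lemma}\label{lem:blaschke}
Let $Z\subset\mathbb R$ be an $\ell$-periodic multiset with $M$ points per period. Define $\cB_Z(t)=\prod_{u\in Z}\pm\tanh\frac{t-u}2$, with the minus sign for $u>0$.
\begin{enumerate}
\item[(a)] On $\mathbb R$ we have $\arctan\cB_Z=\cK*h_Z$, where $h_Z$ is a $2\ell$-periodic step function with values $\pm\pi/4$ and $2M$ jumps per period. For $Z=d\mathbb Z$, consecutive jumps are at distance $d$.
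\item[(b)] $\int_0^df(\cB_{d\mathbb Z})\,dt=\frac\pi2G(d)$.
\item[(c)] If $E$ is $d$-periodic and consists of one interval of length $G(d)$ per period, then $\frac\pi2\,\cK*1_E\le\delta$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The product converges locally uniformly to a meromorphic function, and $\cB_Z^2$ has periods $\ell$ and $2\pi i$. It maps the strip $|\im t|<\pi/2$ into the unit disc and has modulus one on the boundary. Along $\im t=\pi/2$, a continuous branch of its argument has derivative $-\sum_{u\in Z}\sech(\re t-u)$. This branch thus decreases strictly, by $M\pi$ over each interval of length $\ell$. Let $U$ be a bounded harmonic function on the disc with $U(\bar\xi)=U(\xi)$ and piecewise constant boundary values. The Poisson formula for the strip gives
\begin{equation}\label{eq:poisson}
U(\cB_Z(t))=\big(\cK*U(\cB_Z(\cdot+i\pi/2))\big)(t),\qquad t\in\mathbb R .
\end{equation}

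(a) Apply \eqref{eq:poisson} to $U=\re\arctan$, whose boundary values are $\frac\pi4\operatorname{sign}\re\xi$.

(b) Let $m$ correspond to $d$, and let $D(t)=\dn(2\sK't/\pi)$ be the Jacobi function with parameter $m$. Both $(1-D)/(1+D)$ and $\cB_{d\mathbb Z}^2$ are elliptic with periods $d$ and $2\pi i$. In a period cell, each has a double zero at $0$, a double pole at $i\pi$, and no other zeros or poles. Both are nonnegative on $\mathbb R$, and both are inverted by $t\mapsto t+i\pi$. They are therefore equal, so $f(\cB_{d\mathbb Z})=\arctan(D\tan\delta)$. Differentiate in $\delta$ and substitute the amplitude $\varphi$, for which $d\varphi=\dn u\,du$ and $\dn^2u=1-m\sin^2\varphi$. This gives
\[
\frac{\partial}{\partial\delta}\int_0^d\arctan(D\tan\delta)\,dt=\frac\pi{2\sK'}\int_0^\pi\frac{d\varphi}{1-m\sin^2\delta\sin^2\varphi}=\frac{\pi^2}{2\sK'\sqrt{1-m\sin^2\delta}}.
\]
Integrating from $\delta=0$ proves (b).

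(c) Let $U(\xi)$ be the harmonic measure at $\xi^2$ of the arc $\{-e^{i\varphi}:|\varphi|\le2\delta\}$. Integrating the Poisson kernel of the disc gives $U(b)=\frac2\pi f(b)$ for real $b$. By \eqref{eq:poisson}, $f(\cB_{d\mathbb Z})=\frac\pi2\cK*1_{E'}$, where $E'$ is the set of $t$ for which $\cB_{d\mathbb Z}(t+i\pi/2)^2$ lies in the arc. The set $E'$ has one interval per period, and by (b) this interval has length $G(d)$. So $E$ is a translate of $E'$, and the claim follows from $f\le\delta$.
\end{IEEEproof}

The last lemma is the classical cyclic variation diminishing property \cite{MSW}. For a periodic piecewise continuous function $u$, let $S(u)$ be its number of strict sign changes per period, counted cyclically. A function \emph{weakly alternates} at an increasing sequence of points if its values there are alternately nonnegative and nonpositive.

\begin{lemma}\label{lem:cvd}
Suppose that $u$ is not zero almost everywhere. (a) The function $\cK*u$ is real analytic and not identically zero, and $S(\cK*u)\le S(u)$. (b) If $\cK*u$ weakly alternates at $2n$ distinct points of a period, then $S(u)\ge2n$.
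\end{lemma}
\begin{IEEEproof}
The Fourier transform of $\cK$ is $\sech(\pi\omega/2)=\prod_{j\ge1,\ j\text{ odd}}(1+\omega^2/j^2)^{-1}$. It decays exponentially and has no zeros, so $Y=\cK*u$ is analytic and nonzero. The product also shows that $Y$ and $Y+Y'$ are uniform limits of functions obtained from $u$ by finitely many operators $(1+\partial_t/j)^{-1}$, with $j$ an odd integer. None of these operators increases $S$: if $v+v'/j=u$, apply the mean value theorem to $e^{jt}v$. Strict sign changes of a limit persist in the approximants. Hence $S(Y)\le S(u)$ and $S(Y+Y')\le S(u)$, which proves (a).

For (b), note that $e^tY$ is analytic and nonconstant. Between a point where it is nonnegative and a later point where it is nonpositive, its derivative $e^t(Y+Y')$ is negative somewhere. The same holds with the signs reversed. Thus $S(Y+Y')\ge2n$.
\end{IEEEproof}

\end{document}
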